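\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ts}{\mathsf{T}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title[Gaussian convergence of TT-BRWP]{A short proof of Gaussian convergence for the
tensor train regularized Wasserstein proximal sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof that the TT-BRWP sampler of Han, Osher, and Li is unbiased and
converges linearly for Gaussian targets. A difference of squares shows that one step of
size $h$ multiplies the variance error by $1-ch/\sigma^2$ along an eigendirection with
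eigenvalue $\sigma^2$, and two elementary inequalities give $1\le c\le 3$. The covariance,
total variation, and mixing time bounds follow, under weaker hypotheses than the original
ones. The argument needs no derivative estimate and no case distinction. It also shows that
the original statement needs a correction: the overall rate is set by the largest
eigenvalue of the target covariance. The printed version, which uses the smallest, is valid
precisely for isotropic targets.
\end{abstract}
\maketitle

\section{Introduction}

Drawing samples from a density proportional to $\exp(-\beta V)$ is a basic task in Bayesian
inference and scientific computing. Langevin algorithms \cite{RT} approach it by adding
noise to gradient descent on $V$. Score-based particle methods \cite{MRO} replace the noise
by a deterministic drift, computed from an estimate of the current density. Gaussian targets
are the first test for such methods, because the bias and the convergence rate can be read
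from a recursion for the covariance.

The backward regularized Wasserstein proximal scheme (BRWP) of Tan, Osher, and Li
\cite{TOL} estimates the score by the kernel formula of \cite{LLO}. For a Gaussian target
it converges linearly, but to a Gaussian whose variance is too small. Later works study
non-Gaussian targets \cite{HOL2}, preconditioning \cite{TOL2}, and acceleration
\cite{TOL3}; the Gaussian limits in the last two are again biased. In \cite{HOL}, Han,
Osher, and Li remove the bias by first smoothing the particles with a particular bandwidth,
and they evaluate the resulting integrals by tensor trains. Their main theoretical result,
\cite[Theorem 4.3]{HOL}, is the linear convergence of this method, called TT-BRWP, to the
exact Gaussian target. They differentiate the update map for the standard deviations and
estimate the resulting rational function over a box of parameters. We know of no other
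proof for this scheme.

The proof given here has three features. Firstly, its core is one identity for the variance
error together with the chain $0\le z\le a\le2$ for two explicit numbers $z$ and $a$.
Secondly, it allows a larger parameter range and does not require the initial covariance to
be near that of the target. Thirdly, it bounds the error from below as well as from above.
The lower bound shows that the rate printed in \cite{HOL} is false in general, so that
statement cannot be proved verbatim. We prove all three of its conclusions, on its whole
parameter range, with the largest eigenvalue in place of the smallest in the rate. This is
the printed theorem when the target is isotropic, and for every other target we show that
the printed theorem fails.

The Gaussian closed form, and the strategy of following each eigenvalue through a scalar
recursion, come from \cite{TOL}. The bandwidth and the particular recursion come from
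\cite{HOL}. We rederive what we use. Writing each error as a multiple of the previous one
is a standard device, as is bounding the Kullback--Leibler divergence by eigenvalue errors;
for the latter in the case of the exact score, see \cite[Appendix A.6]{DWLZ}. Our
contribution is Lemma \ref{lem:key} and its consequences.

Section \ref{sec:problem} defines the iteration and records the original statement.
Section \ref{sec:analysis} contains the proof. Section \ref{sec:examples} gives the
examples that force the correction of the rate; the proof does not depend on them.

\section{Problem Statement and the TT-BRWP Iteration}\label{sec:problem}

In this section, we fix the setting, which is that of \cite[Section 4.1]{HOL}. There are
infinitely many particles and all integrals are exact, so tensor trains play no further
role. Let $\beta>0$, let $\Sigma$ be a symmetric positive definite $d\times d$ matrix, and
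put
\[
V(x)=\tfrac12x^{\ts}\Sigma^{-1}x\,,\qquad \Pi^*=\N(0,\beta^{-1}\Sigma)\,.
\]
The parameters of the method are a step size $h\ge0$ and a proximal time $T\ge0$.

Suppose that $X_k$ has law $\Pi_k=\N(\mu_k,\Sigma_k)$ with $\Sigma_k\succ0$. The method
shrinks the particles towards their mean by the factor $1/\sqrt2$ and smooths them with a
Gaussian kernel of covariance $H_k=\frac12\Sigma_k-T^2\beta^{-2}\Sigma_k^{-1}$. This gives
\begin{equation}\label{eq:smooth}
\rho_{0,k}=\N\big(\mu_k,\ \Sigma_k-T^2\beta^{-2}\Sigma_k^{-1}\big)\,.
\end{equation}
As in the analysis of \cite{HOL}, we work with \eqref{eq:smooth} directly. It defines a
possibly degenerate Gaussian law whenever $\beta\Sigma_k\succeq TI$. Next, the regularized
Wasserstein proximal operator is applied:
\begin{equation}\label{eq:kernel}
\rho_{T,k}(x)=\int_{\mathbb R^d}G(x,y)\,\rho_{0,k}(dy)\,,\qquad
G(x,y)=\frac{\exp\big[-\frac\beta2\big(V(x)+\frac{\|x-y\|_2^2}{2T}\big)\big]}
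{\int_{\mathbb R^d}\exp\big[-\frac\beta2\big(V(u)+\frac{\|u-y\|_2^2}{2T}\big)\big]du}\,,
\end{equation}
with $\rho_{T,k}=\rho_{0,k}$ if $T=0$. Finally, the particles move by
\begin{equation}\label{eq:step}
X_{k+1}=X_k-h\big(\nabla V(X_k)+\beta^{-1}\nabla\log\rho_{T,k}(X_k)\big)\,.
\end{equation}

We assume throughout that $\Pi_0=\N(\mu_0,\Sigma_0)$, where $\Sigma_0\succ0$ commutes with
$\Sigma$, and we work in a common orthonormal eigenbasis. The diagonal entries of $\Sigma$
and $\Sigma_k$ are written $(\sigma^{(j)})^2$ and $(\sigma_k^{(j)})^2$. The smallest and
largest eigenvalues of $\Sigma$ are $\sigma_m^2$ and $\sigma_M^2$. (The text of \cite{HOL}
calls $\sigma^{(j)}$ an eigenvalue, but its formulas use the convention adopted here.) For
laws $P,Q$ with densities $p,q$, set
\[
\dTV(P,Q)=\int_{\mathbb R^d}|p-q|\,dx\,,\qquad
\tmix(\varepsilon,\Pi_0)=\min\{k:\dTV(\Pi_k,\Pi^*)\le\varepsilon\}\,.
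\]

The remaining hypotheses of \cite[Theorem 4.3]{HOL} are
\begin{equation}\label{eq:old}
T,h\in[0,\sigma_m^2/4]\,,\qquad
|\beta^{1/2}\sigma_0^{(j)}-\sigma^{(j)}|\le\sigma^{(j)}/2\quad\text{for all }j\,.
\end{equation}
Its conclusions are
\begin{align}
\|\Sigma_k-\beta^{-1}\Sigma\|_F&\le(1-\delta)^k\|\Sigma_0-\beta^{-1}\Sigma\|_F\,,
\label{eq:frob}\\
\dTV(\Pi_k,\Pi^*)&\le\tfrac32C\sqrt d\,(1-\delta)^k\qquad\text{if }\mu_0=0\,,
\label{eq:tv}
\end{align}
with $C$ independent of $k$, and the resulting mixing time
$\mathcal O(\log(d/\varepsilon)/|\log(1-\delta)|)$. They are printed with
$\delta=h/\sigma_m^2$. We prove them with $\delta=h/\sigma_M^2$.

\section{Analysis of TT-BRWP}\label{sec:analysis}

\subsection{Convergence for Gaussian Distributions}

We first reduce the iteration to a scalar recursion. Fix a coordinate $j$ and omit it from
the notation. Let $m_k$ be the corresponding entry of $\mu_k$, and introduce the
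dimensionless quantities
\[
s_k=\frac{\beta\sigma_k^2}{\sigma^2}\,,\qquad \tau=\frac T{\sigma^2}\,,\qquad
\eta=\frac h{\sigma^2}\,.
\]
The target variance corresponds to $s=1$. For $s>0$ with $s\ge\tau$, define
\begin{equation}\label{eq:Da}
D(s)=s-\frac{\tau^2}s+2\tau(1+\tau)>0\,,\qquad
a(s)=(1-\eta)+\eta\,\frac{(1+\tau)^2}{D(s)}\,.
\end{equation}

\begin{lemma}\label{lem:rec}
If $\Pi_k$ is Gaussian with diagonal covariance $\Sigma_k\succ0$ and
$\beta\Sigma_k\succeq TI$, then $\Pi_{k+1}$ is Gaussian with diagonal covariance, and in
each coordinate
\begin{equation}\label{eq:rec}
s_{k+1}=a(s_k)^2s_k\,,\qquad
m_{k+1}=\Big(1-\eta+\eta\,\frac{\tau(1+\tau)}{D(s_k)}\Big)m_k\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $K=(I+T\Sigma^{-1})^{-1}$. Completing the square in \eqref{eq:kernel} shows that
$G(\cdot,y)$ is the density of $\N(Ky,2T\beta^{-1}K)$. Hence
\[
\rho_{T,k}=\N\big(K\mu_k,\ K(\Sigma_k-T^2\beta^{-2}\Sigma_k^{-1})K+2T\beta^{-1}K\big)\,,
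\]
which also holds for $T=0$. This is a product law, whose factors have mean $m_k/(1+\tau)$
and variance $\beta^{-1}\sigma^2D(s_k)/(1+\tau)^2$. So \eqref{eq:step} acts on each
coordinate by the affine map $x\mapsto a(s_k)x-\eta(1+\tau)m_k/D(s_k)$, and \eqref{eq:rec}
follows.
\end{proof}

The next lemma is the whole of the convergence argument.

\begin{lemma}\label{lem:key}
If $s>0$ and $0\le\tau,\eta\le\min\{s,1/3\}$, then
\[
a(s)^2s-1=(1-c\eta)(s-1)\qquad\text{for some }c\in[1,3]\,.
\]
\end{lemma}

\begin{proof}
Write $a=a(s)$, $D=D(s)$, and
\[
D=(1+z)(s+\tau^2)\,,\qquad\text{where}\quad z=\frac{2\tau+\tau^2-\tau^2/s}{s+\tau^2}\,.
\]
Then $0\le z\le1$, because $\tau^2/s\le2\tau\le s+\tau^2/s$. Since
$D-(1+\tau)^2=(s-1)(s+\tau^2)/s$, definition \eqref{eq:Da} gives
\begin{equation}\label{eq:a}
a-1=\frac\eta s\cdot\frac{1-s}{1+z}\,.
\end{equation}
Therefore
\begin{equation}\label{eq:c}
a^2s-1=(s-1)+(a+1)(a-1)s=(1-c\eta)(s-1)\,,\qquad c=\frac{1+a}{1+z}\,,
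\end{equation}
and it suffices to show that $z\le a\le2$. By \eqref{eq:a}, $a\le1+\eta/s\le2$. By
\eqref{eq:Da}, $a$ is a convex combination of $1$ and $(1+\tau)^2/D$. Both are at least
$z$, since $z\le1$ and $2\tau+\tau^2\le1$ give
\[
zD=(1+z)(2\tau+\tau^2-\tau^2/s)\le2(2\tau+\tau^2)\le(1+\tau)^2\,.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Sigma_0\succ0$ commute with $\Sigma$, and assume that
\begin{equation}\label{eq:new}
T,h\in[0,\sigma_m^2/3]\,,\qquad \beta\Sigma_0\succeq\max\{T,h\}\,I\,.
\end{equation}
Then the iteration \eqref{eq:smooth}--\eqref{eq:step} is defined for all $k$, and in each
coordinate
\begin{equation}\label{eq:two}
(1-3h/\sigma^2)^k\,|s_0-1|\le|s_k-1|\le(1-h/\sigma^2)^k\,|s_0-1|\,.
\end{equation}
The bounds \eqref{eq:frob} and \eqref{eq:tv} hold with
\[
\delta=\frac h{\sigma_M^2}\,,\qquad
C=\frac23\max_j\frac{|s_0^{(j)}-1|}{\min\{1,s_0^{(j)}\}^{1/2}}\,.
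\]
If $\mu_0=0$, $h>0$, and $0<\varepsilon<\frac32C\sqrt d$, then
\[
\tmix(\varepsilon,\Pi_0)\le
\bigg\lceil\frac{\log\big(3C\sqrt d/(2\varepsilon)\big)}{|\log(1-\delta)|}\bigg\rceil\,.
\]
The original hypotheses \eqref{eq:old} imply \eqref{eq:new} and $C\le1$.
\end{theorem}

\begin{proof}
Condition \eqref{eq:new} says that $\tau,\eta\le\min\{s_0,1/3\}$ in every coordinate. If
$s_k>0$ satisfies the same condition, the two lemmas give
\[
s_{k+1}-1=(1-c_k\eta)(s_k-1)\,,\qquad 0\le1-3\eta\le1-c_k\eta\le1-\eta\,.
\]
So $s_{k+1}$ lies between $s_k$ and $1$, and it satisfies the condition too. By induction,
all iterates are defined, $s_k\ge\min\{1,s_0\}$, and \eqref{eq:two} holds. The matrix
$\Sigma_k-\beta^{-1}\Sigma$ is diagonal with entries $\beta^{-1}\sigma^2(s_k-1)$, and
$\eta\ge\delta$ in every coordinate. This proves \eqref{eq:frob}.

Next we use Pinsker's inequality $\dTV(P,Q)^2\le2\KL(P\|Q)$, where
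$\KL(P\|Q)=\int p\log(p/q)\,dx$; see \cite[Lemma 2.5]{Tsy}. Evaluating the divergence of
the two Gaussians gives
\begin{equation}\label{eq:pinsker}
\dTV(\Pi_k,\Pi^*)^2\le\sum_{j=1}^d\big(s_k^{(j)}-1-\log s_k^{(j)}\big)
+\beta\mu_k^{\ts}\Sigma^{-1}\mu_k\,.
\end{equation}
Since $-\log s\le1/s-1$, each term of the sum is at most
$(s_k-1)^2/s_k\le\frac94C^2(1-\delta)^{2k}$. If $\mu_0=0$, then $\mu_k=0$ by
\eqref{eq:rec}, and \eqref{eq:tv} follows. Solving \eqref{eq:tv} for $k$ gives the mixing
time.

Finally, \eqref{eq:old} gives $\tau,\eta\le\frac14\le s_0\le\frac94$ in every coordinate.
Hence \eqref{eq:new} holds, and $C\le\frac23\max\{\frac32,\frac54\}=1$.
\end{proof}

We remark that realizing \eqref{eq:smooth} as a kernel density estimate requires
$H_k\succ0$, that is, $s_k>\sqrt2\,\tau$ in every coordinate. The hypotheses
\eqref{eq:old} do not guarantee this at $k=0$. If it holds at $k=0$, then it holds for all
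$k$, because $s_k\ge\min\{1,s_0\}$ and $\sqrt2\,\tau<1$.

We close this subsection by comparing the argument with that of \cite{HOL}.
\begin{itemize}
\item Lemma \ref{lem:key} replaces the derivative estimate \cite[Lemma 4.2]{HOL}. That
estimate assumes $\beta\ge1$, and its proof passes through positivity of the derivative.
Positivity fails on part of the range \eqref{eq:old}: the derivative equals $-1/4$ at
$\tau=0$, $\eta=s=1/4$. Here we compare each point only with the fixed point, so the update
map need not be monotone.
\item The derivative estimate contracts standard deviations, and a further argument would
be needed to obtain \eqref{eq:frob} with prefactor one. Identity \eqref{eq:c} concerns the
variances themselves.
\item Pinsker's inequality replaces the theorem of Devroye, Mehrabian, and Reddad
\cite{DMR} on the total variation distance between Gaussians.
\item No warm start is needed. For instance, $\Sigma_0=rI$ is admissible for every $r>0$
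with $\beta r\ge\max\{T,h\}$.
\end{itemize}

\subsection{Nonzero Means and a Linear Bayesian Inverse Problem}

The same recursion controls the mean.

\begin{corollary}\label{cor:mean}
Under the hypotheses of Theorem \ref{thm:main}, for any $\mu_0$ we have
$|m_k|\le(1-h/(2\sigma^2))^k|m_0|$ in each coordinate, and
\[
\dTV(\Pi_k,\Pi^*)\le\tfrac32C\sqrt d\,(1-\delta)^k
+\big(\beta\mu_0^{\ts}\Sigma^{-1}\mu_0\big)^{1/2}(1-\delta/2)^k\,.
\]
\end{corollary}

\begin{proof}
Since $s_k\ge\tau$, we have $D(s_k)\ge2\tau(1+\tau)$. So the factor multiplying $m_k$ in
\eqref{eq:rec} lies in $[1-\eta,1-\eta/2]$. Insert the resulting bound in
\eqref{eq:pinsker}.
\end{proof}

The iteration commutes with translations and ignores additive constants in $V$. The
corollary therefore applies to the potential
$\|Ax-b\|_2^2/(2\lambda^2)+\|\Gamma x\|_2^2$ whenever its Hessian
$\Sigma^{-1}=\lambda^{-2}A^{\ts}A+2\Gamma^{\ts}\Gamma$ is positive definite, with $\mu_k$
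measured from the minimizer. This gives \cite[Theorem 4.6]{HOL} in the eigenbasis, again
with $\sigma_M$ in the rate. It does not need the assumptions made there that the initial
covariance is exact and that $\dTV(\Pi_0,\Pi^*)\le1/600$.

\section{Examples}\label{sec:examples}

In this section, we show that the rate in \cite[Theorem 4.3]{HOL} has to be changed. Both
examples satisfy \eqref{eq:old} and have $\mu_0=0$. We write $\kappa=\sigma_M^2/\sigma_m^2$.

\medskip
\noindent\textbf{Example 1:} Let $\kappa>3$, $\beta=1$, $T=h=1/4$,
$\Sigma=\diag(1,\kappa)$, and $\Sigma_0=\diag(1,\kappa/2)$. Here $H_0\succ0$, and the
printed contraction factor is $1-h/\sigma_m^2=3/4$. The first coordinate is stationary. In
the second, $s_k\in[1/2,1]$, and \eqref{eq:two} gives
\[
1-s_k\ge\tfrac12\,\theta^k\,,\qquad \theta=1-\frac3{4\kappa}>\frac34\,.
\]
So \eqref{eq:frob} with $\delta=h/\sigma_m^2$ fails for every $k\ge1$. Let $\varphi$ be the
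standard normal density. Comparing the probabilities of the event
$\{|x_2|\le\sqrt\kappa\}$, and using $s^{-1/2}-1\ge(1-s)/2$, we obtain
\[
\dTV(\Pi_k,\Pi^*)\ge2\int_1^{s_k^{-1/2}}\varphi(u)\,du
\ge\varphi(\sqrt2)(1-s_k)\ge\tfrac12\varphi(\sqrt2)\,\theta^k\,.
\]
So \eqref{eq:tv} with $\delta=h/\sigma_m^2$ fails for large $k$, whatever the constant $C$.

For small fixed $\varepsilon$, this also shows that the mixing time grows at least linearly
in $\kappa$. The implied constant in the printed mixing time must therefore be at least of
order $\kappa$. With a constant of that order, the printed mixing time does follow from
Theorem \ref{thm:main}, because
$|\log(1-h/\sigma_m^2)|\le\frac43\kappa\,|\log(1-h/\sigma_M^2)|$ for $h\le\sigma_m^2/4$.

\medskip
\noindent\textbf{Example 2:} Let $\Sigma$ be arbitrary, $T=\sigma_m^2/4$, and
$0<h\le\sigma_m^2/4$. Take $s_0=1/4$ in one coordinate with $\sigma=\sigma_M$, and $s_0=1$
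in all the others. (If $\kappa\le\sqrt2$, this lies in the part of the range
\eqref{eq:old} where \eqref{eq:smooth} is defined but $H_0$ is not positive definite.) In
the chosen coordinate $\tau/s_0=1/\kappa$. With the notation of Lemma \ref{lem:key},
\[
1-z=\frac{(s_0-\tau)^2}{s_0(s_0+\tau^2)}\le\Big(1-\frac1\kappa\Big)^2\le1-\frac1\kappa\,,
\]
and \eqref{eq:a} gives $a\le1+3\eta$. By \eqref{eq:c}, the first step multiplies the
Frobenius error by $1-ch/\sigma_M^2$, where
\[
c\le\frac{2+3\eta}{\kappa+1}\,\kappa\,.
\]
If $\kappa>1$, choose $h$ so small that $3\eta<\kappa-1$. Then $c<\kappa$, so the factor
exceeds $1-h/\sigma_m^2$. Thus the printed theorem holds for all data satisfying
\eqref{eq:old} if and only if $\Sigma$ is a multiple of the identity, in which case it is
contained in Theorem \ref{thm:main}. If $\kappa=1$, then $c\to1$ as $h\to0$. Hence
$\delta=h/\sigma_M^2$ in \eqref{eq:frob} cannot be multiplied by any absolute constant
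larger than one.

\section{Conclusion}

For commuting Gaussian data, the unbiasedness and linear convergence of TT-BRWP follow from
the identity \eqref{eq:c} and the inequalities $0\le z\le a\le2$. These determine the
contraction in every eigendirection up to a factor of three, correct the rate stated in
\cite{HOL}, and remove the need for a warm start. Like the original theorem, the result
concerns the exact iteration with infinitely many particles. We have not treated finite
particle numbers, tensor train truncation errors, or noncommuting covariances.

\begin{thebibliography}{99}

\bibitem{DMR}
L.~Devroye, A.~Mehrabian, and T.~Reddad,
\emph{The total variation distance between high-dimensional Gaussians with the same mean},
arXiv:1810.08693, 2018.

\bibitem{DWLZ}
H.~Dong, X.~Wang, Y.~Lin, and T.~Zhang,
\emph{Particle-based variational inference with preconditioned functional gradient flow},
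arXiv:2211.13954, 2022.

\bibitem{HOL}
F.~Han, S.~Osher, and W.~Li,
\emph{Tensor train based sampling algorithms for approximating regularized Wasserstein
proximal operators}, arXiv:2401.13125, 2024.

\bibitem{HOL2}
F.~Han, S.~Osher, and W.~Li,
\emph{Convergence of noise-free sampling algorithms with regularized Wasserstein
proximals}, J. Mach. Learn. Res., 27(85) (2026), pp.~1--66.

\bibitem{LLO}
W.~Li, S.~Liu, and S.~Osher,
\emph{A kernel formula for regularized Wasserstein proximal operators},
Res. Math. Sci., 10 (2023).

\bibitem{MRO}
D.~Maoutsa, S.~Reich, and M.~Opper,
\emph{Interacting particle solutions of Fokker--Planck equations through
gradient-log-density estimation}, Entropy, 22 (2020), 802.

\bibitem{RT}
G.~O. Roberts and R.~L. Tweedie,
\emph{Exponential convergence of Langevin distributions and their discrete approximations},
Bernoulli, 2 (1996), pp.~341--363.

\bibitem{TOL}
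H.~Y. Tan, S.~Osher, and W.~Li,
\emph{Noise-free sampling algorithms via regularized Wasserstein proximals},
arXiv:2308.14945, 2023.

\bibitem{TOL2}
H.~Y. Tan, S.~Osher, and W.~Li,
\emph{Preconditioned regularized Wasserstein proximal sampling},
arXiv:2509.01685, 2025.

\bibitem{TOL3}
H.~Y. Tan, S.~Osher, and W.~Li,
\emph{Accelerated regularized Wasserstein proximal sampling algorithms},
arXiv:2601.09848, 2026.

\bibitem{Tsy}
A.~B. Tsybakov,
\emph{Introduction to Nonparametric Estimation}, Springer, New York, 2009.

\end{thebibliography}

\end{document}
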